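\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\knn}{\kappa_{\circ}}
\newcommand{\kp}{\kappa_{+}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}

\def\beginproof{\noindent{\bf Proof:}~ }
\def\endproof{\hfill\rule{1.5mm}{1.5mm}\par\medskip}

\begin{document}

\title{Optimal use of stored inverse operators for solving parameter-dependent equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider positive definite systems $A(\xi)u=b$ whose matrix is a positive combination of $d$ fixed semidefinite terms, when factorizations of $m$ matrices $A(\xi_i)$ have been stored. For every set of stored points and every new point $\xi$, we determine the best worst-case convergence rate per solve with a stored factorization. For deterministic algorithms, nothing is gained by combining the factorizations: the conjugate gradient method preconditioned by the nearest one is exactly optimal. For randomized algorithms, the rate is governed by the condition number $\kp$ of the best nonnegative interpolation of the inverses. We give a method which samples this interpolation, uses one inverse per iteration instead of $m$, and halves the error every $\lceil 2\sqrt{\kp}\rceil$ iterations. This rate is optimal up to an absolute constant. Randomization can divide the number of solves by a factor of order $m$, or reduce the number of stored factorizations from a power of $d$ to a multiple of $\log d$. We also obtain the trade-off between storage and solves on a high-dimensional parameter box.
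\end{abstract}

\section{Introduction}

In uncertainty quantification and in optimization, one has to solve a large linear system
\begin{equation}\label{eq:system}
 A(\xi)u=b,\qquad A(\xi)=\sum_{k=1}^d\Phi_k(\xi)A_k\in\Rbb^{n\times n},
\end{equation}
for many parameter values $\xi\in\Xi$ and right-hand sides $b$. Factorizing every matrix is too expensive. One therefore stores factorizations at $m$ points $\xi_1,\hdots,\xi_m$, and uses the inverses $P_i=A(\xi_i)^{-1}$ to precondition all subsequent systems.

There are two established ways to do this. The first is to select, for each $\xi$, the inverse at the nearest stored point. The placement of the points for this purpose is studied in \cite{Venkovic,vanHarten}. The second is to combine the inverses, either inside a multipreconditioned Krylov method \cite{BridsonGreif} or through an interpolation
\begin{equation}\label{eq:interp}
 P_m(\xi)=\sum_{i=1}^m\lambda_i(\xi)P_i .
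\end{equation}
Lagrange weights are used in \cite{Chen}. Zahm and Nouy \cite{ZahmNouy} treat arbitrary points by minimizing a sketched Frobenius norm of $I-P_m(\xi)A(\xi)$, possibly under the constraint $\lambda_i\ge0$, and their approach is developed further in \cite{Balabanov}. In the experiments of \cite{ZahmNouy}, interpolation gives smaller condition numbers than the nearest neighbor. However, one application of \eqref{eq:interp} costs $m$ solves. It is thus not clear that interpolation reduces the total work, or that some other use of the same factorizations would not do better than both.

In this paper, we settle this question in the worst case over symmetric semidefinite terms $A_k$, for positive coefficients $\Phi_k$. The answer involves two numbers which depend only on the values of the $\Phi_k$ at $\xi,\xi_1,\hdots,\xi_m$. The first, $\knn$, is the worst-case condition number obtained with the best single inverse. The second, $\kp\le\knn$, is the one obtained with the best interpolation with nonnegative weights. We prove that the smallest relative error which a deterministic algorithm can guarantee with $T$ solves is exactly the Chebyshev bound for the condition number $\knn$. So no deterministic combination of the inverses, linear or not, improves on the nearest neighbor. In contrast, the smallest number of solves with which a randomized algorithm reaches the accuracy $\varepsilon$ satisfies
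\begin{equation}\label{eq:intro}
 \frac{\sqrt{\kp}-1}{2}\,\ln\frac1\varepsilon-1\;\le\; T^{\rm ran}(\varepsilon)\;\le\;\big\lceil2\sqrt{\kp}\,\big\rceil\,\Big\lceil\log_2\frac{2\min(m,d)}{\varepsilon}\Big\rceil .
\end{equation}
Up to a constant, the conjugate gradient rate of the $m$-term interpolation is therefore available at the price of one solve per iteration, and no method has a better rate. The ratio $\knn/\kp$ can be of order $m^2$.

For a single preconditioner, the optimality of Krylov methods is classical for deterministic algorithms \cite{NemirovskyYudin,Traub}. It extends to randomized algorithms up to logarithmic factors by \cite{Braverman}, and up to a constant by the recent work of Derezi\'nski, Epperly and Meyer \cite{Derezinski}. Randomization thus brings no gain in order when $m=1$. We are not aware of earlier lower bounds for several stored inverses. On the algorithmic side, the closest work is the preconditioning in expectation of Cohen, Kyng, Pachocki, Peng and Rao \cite{CKPPR}. It analyzes a Richardson iteration with a random preconditioner, and requires a bound on the second moment of its inverse. Our method needs only first moments and has a square root dependence on the condition number. A gap between deterministic and randomized complexities is also known in the different setting of finite-sum minimization \cite{Woodworth}.

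Section \ref{sec:setting} defines the cost model and the two condition numbers, and states the main theorem. Section \ref{sec:det} treats deterministic algorithms. The randomized method is analyzed in Section \ref{sec:upper}, where it is also extended to nonsymmetric operators, and the matching lower bound is proved in Section \ref{sec:lower}. In Section \ref{sec:points} we deduce how many factorizations are worth storing.

\section{Solution of a parameter-dependent equation using stored inverses}\label{sec:setting}

\subsection{Problems and algorithms}

The points $\xi,\xi_1,\hdots,\xi_m$ and the functions $\Phi_k>0$ are fixed. A \emph{problem} consists of a dimension $n$, symmetric positive semidefinite matrices $A_1,\hdots,A_d$ with a positive definite sum, and a vector $b\neq0$. The number $d$ may be very large. For example, a finite element discretization of a diffusion equation with an elementwise constant scalar coefficient has this form, with one term per element, whatever the dependence of the coefficient on $\xi$.

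We normalize with respect to $\xi$ by setting
\begin{equation*}
 B_k=\Phi_k(\xi)A_k,\qquad \theta_{i,k}=\frac{\Phi_k(\xi_i)}{\Phi_k(\xi)},\qquad B(\eta)=\sum_{k=1}^d\eta_kB_k .
\end{equation*}
Then $A:=A(\xi)=\sum_kB_k$ and $P_i=B(\theta_i)^{-1}$. We write $|y|_k^2=y^\top B_ky$ and $\|y\|_A^2=\sum_k|y|_k^2$. The vector with entries $1/\theta_{i,k}$ is denoted by $\theta_i^{-1}$, and $\Delta_d$ is the set of probability vectors in $\Rbb^d$. We also set $P_0=I$.

\begin{definition}\label{def:alg}
In a \emph{call}, one chooses $i\in\{0,\hdots,m\}$ and any $f\in\Rbb^n$, and receives $z=P_if$ together with $A_1z,\hdots,A_dz$. An \emph{algorithm with $T$ calls} knows $n$ and the coefficients $\Phi_k$, and accesses the matrices only through calls. It makes $L=o(n)$ offline calls, which are not counted. It then receives $b$, makes $T$ online calls, and returns any vector $\tilde u$. Each decision is an arbitrary measurable function of the information received so far and, for a randomized algorithm, of a random seed.
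\end{definition}

An iteration of the preconditioned conjugate gradient method costs one call, and an application of \eqref{eq:interp} costs at most $m$ calls. The offline stage allows the computation of sketches as in \cite{ZahmNouy,Balabanov}, or of deflation spaces. Some limit on $L$ is necessary, since $n$ calls reveal all the matrices. For $T\ge1$ we define
\begin{equation*}
 e_T^{\rm det}=\inf\,\sup\frac{\|\tilde u-u\|_A}{\|u\|_A},\qquad
 e_T^{\rm ran}=\inf\,\sup\frac{(\Ebb\|\tilde u-u\|_A^2)^{1/2}}{\|u\|_A},
\end{equation*}
where the infima are over deterministic and randomized algorithms with $T$ calls respectively, and the suprema are over all problems. For $0<\varepsilon<1$, let $T^{\rm det}(\varepsilon)$ and $T^{\rm ran}(\varepsilon)$ be the smallest $T\ge1$ for which the corresponding error is at most $\varepsilon$.

\subsection{Nearest neighbor and nonnegative interpolation}

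We introduce
\begin{equation}\label{eq:kappas}
 \knn=\min_{1\le i\le m}\frac{\max_k\theta_{i,k}}{\min_k\theta_{i,k}},\qquad
 \kp=\max_{p,q\in\Delta_d}\ \min_{1\le i\le m}\ \langle p,\theta_i\rangle\langle q,\theta_i^{-1}\rangle .
\end{equation}
An index $i_\circ$ which attains $\knn$ is called a \emph{nearest neighbor}. The underlying distance is Hilbert's projective metric on the vectors of coefficients. For a symmetric positive definite $P$, let $\kappa(PA)$ be the ratio of the extreme eigenvalues of $PA$. Since $(\min_k\theta_{i,k})A\preceq B(\theta_i)\preceq(\max_k\theta_{i,k})A$, we have $\kappa(P_{i_\circ}A)\le\knn$.

The next proposition identifies $\kp$ as the best condition number that can be guaranteed on the cone $Y_m^+=\{\sum_{i=1}^m\lambda_iP_i:\lambda_i\ge0\}$ of \cite{ZahmNouy}. The estimates in part (b) are those which give the arithmetic and harmonic mean bounds for composite materials \cite{Milton}.

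\begin{proposition}\label{prop:interp}
Let $R=\sqrt{\kp}$.
\begin{itemize}
\item[(a)] There exist $\pi\in\Delta_m$ and $s_1,\hdots,s_m>0$ such that
\begin{equation}\label{eq:moments}
 \sum_{i=1}^m\pi_i\,s_i\theta_{i,k}\le R\quad\text{and}\quad\sum_{i=1}^m\frac{\pi_i}{s_i\theta_{i,k}}\le R,\qquad1\le k\le d .
\end{equation}
Conversely, if for some $(\pi,s)$ these sums are bounded by $R_1$ and $R_2$ respectively for all $k$, then $\kp\le R_1R_2$.
\item[(b)] For every problem, $P=\sum_i\pi_is_i^{-1}P_i$ satisfies $\kappa(PA)\le\kp$. There is a problem for which $\kappa(PA)\ge\kp$ for all nonzero $P\in Y_m^+$.
\item[(c)] We have $1\le\kp\le\knn\le\min(m,d)^2\,\kp$.
\end{itemize}
\end{proposition}

\beginproof
(a) The functions $g_i(p,q)=(\langle p,\theta_i\rangle\langle q,\theta_i^{-1}\rangle)^{1/2}$ are smooth and concave on $\Delta_d\times\Delta_d$. By the minimax theorem, $F(\pi,p,q)=\sum_i\pi_ig_i(p,q)$ has a saddle point $(\pi,p,q)$, with value $R$. At this point, set $s_i=(\langle q,\theta_i^{-1}\rangle/\langle p,\theta_i\rangle)^{1/2}$. The two sums in \eqref{eq:moments} are then $2\partial_{p_k}F$ and $2\partial_{q_k}F$. Since $p$ is a maximizer on the simplex and $F$ is homogeneous of degree $1/2$ in $p$, we have $\partial_{p_k}F\le\langle p,\nabla_pF\rangle=R/2$. The same holds for $q$, which proves \eqref{eq:moments}. For the converse, the Cauchy--Schwarz inequality gives, for all $p$ and $q$,
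\begin{equation*}
 \min_ig_i(p,q)\le\sum_i\pi_i\,\big(s_i\langle p,\theta_i\rangle\big)^{1/2}\big(s_i^{-1}\langle q,\theta_i^{-1}\rangle\big)^{1/2}\le\sqrt{R_1R_2}.
\end{equation*}

(b) Let $f=Ay$. For any positive vector $\eta$,
\begin{equation*}
 f^\top B(\eta)^{-1}f=\max_{z\in\Rbb^n}\sum_k\big(2y^\top B_kz-\eta_k|z|_k^2\big).
\end{equation*}
Taking $z=y/R$ gives a lower bound, and maximizing each term separately gives an upper bound:
\begin{equation*}
 \sum_k\Big(\frac2R-\frac{\eta_k}{R^2}\Big)|y|_k^2\le f^\top B(\eta)^{-1}f\le\sum_k\frac{|y|_k^2}{\eta_k}.
\end{equation*}
Averaging over $\eta=s_i\theta_i$ with weights $\pi_i$ yields $R^{-1}A^{-1}\preceq P\preceq RA^{-1}$.

Now let $(p,q)$ attain the maximum in \eqref{eq:kappas}. Take the diagonal matrices $B_k=(p_k)\oplus e_ke_k^\top$ of size $1+d$, where $e_k$ is the $k$-th canonical vector, so that $A=I$. The first diagonal entry of $\sum_i\lambda_iP_i$ is $\sum_i\lambda_i/\langle p,\theta_i\rangle$. The mean of the other diagonal entries with weights $q_k$ is $\sum_i\lambda_i\langle q,\theta_i^{-1}\rangle$, which is at least $\kp$ times larger.

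(c) The choice $p=q=e_1$ gives $\kp\ge1$, and $\kp\le\knn$ is clear. Uniform $p$ and $q$ give $\kp\ge\knn/d^2$. Finally, let $k_i$ and $k_i'$ be positions of a largest and a smallest entry of $\theta_i$. Then $p=\frac1m\sum_ie_{k_i}$ and $q=\frac1m\sum_ie_{k_i'}$ give $\kp\ge\knn/m^2$.
\endproof

\begin{remark}\label{rem:socp}
By (a), $\sqrt{\kp}$ is the value of the second-order cone program
\begin{equation*}
 \min\Big\{R:\ \pi\in\Delta_m,\ \ a,\lambda\in\Rbb_+^m,\ \ \pi_i^2\le a_i\lambda_i,\ \ \sum_ia_i\theta_{i,k}\le R,\ \ \sum_i\frac{\lambda_i}{\theta_{i,k}}\le R\ \ \forall i,k\Big\},
\end{equation*}
and one can take $s_i=\sqrt{a_i/\lambda_i}$ when $\pi_i>0$. No matrix $A_k$ enters this program. The efficient minimization of the condition number of \eqref{eq:interp} for many values of $\xi$ is left open in \cite{ZahmNouy}. The program solves the worst-case version of that problem on $Y_m^+$.
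\end{remark}

\subsection{Optimal convergence rates}

Let $\rho(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\mu=\sqrt{\knn/\kp}$, so that $1\le\mu\le\min(m,d)$.

\begin{theorem}\label{th:main}
The following holds for all $d$ and $m$ and all points $\xi,\xi_1,\hdots,\xi_m$.
\begin{itemize}
\item[(i)] For every $T\ge1$,
\begin{equation*}
 e_T^{\rm det}=\frac{2\rho(\knn)^T}{1+\rho(\knn)^{2T}} .
\end{equation*}
This value is attained by the conjugate gradient method with preconditioner $P_{i_\circ}$.
\item[(ii)] For every $J\ge1$, Algorithm \ref{alg:main} below makes no offline call and $(J+1)\lceil2\sqrt{\kp}\rceil$ online calls. On every problem, it satisfies
\begin{equation*}
 (\Ebb\|\tilde u-u\|_A^2)^{1/2}\le\mu\,2^{-J}\big(1-\kp^{-1/2}\big)^{J/2}\,\|u\|_A .
\end{equation*}
\item[(iii)] For every $T\ge1$, $e_T^{\rm ran}\ge\rho(\kp)^{T+1}$.
\end{itemize}
\end{theorem}

The upper bound in \eqref{eq:intro} follows from (ii) with $J=\lceil\log_2(\mu/\varepsilon)\rceil$. The lower bound follows from (iii), since $\ln(1/\rho(\kappa))\le2/(\sqrt\kappa-1)$. In particular, when $\kp\ge2$ and $\varepsilon\le1/(2\mu)$, we have with absolute constants
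\begin{equation*}
 T^{\rm det}(\varepsilon)\asymp\sqrt{\knn}\,\ln(1/\varepsilon),\qquad T^{\rm ran}(\varepsilon)\asymp\sqrt{\kp}\,\ln(1/\varepsilon).
\end{equation*}

\begin{remark}\label{rem:gap}
The largest gap allowed by Proposition \ref{prop:interp}(c) occurs, up to a constant. Let $m=d\ge2$, and let $\theta_i$ have the entry $m$ in position $i$, the entry $1/m$ in position $i+1$ modulo $m$, and ones elsewhere. Each stored operator is thus far from $A$ in two terms only. We have $\knn=m^2$, while uniform $\pi$ and $s_i=1$ show that $\kp\le4$. Hence
\begin{equation*}
 T^{\rm det}(\varepsilon)\ge\frac{m-1}2\ln\frac1\varepsilon,\qquad T^{\rm ran}(\varepsilon)\le4\Big\lceil\log_2\frac{2m}\varepsilon\Big\rceil .
\end{equation*}
\end{remark}

\section{Optimality of the nearest neighbor among deterministic algorithms}\label{sec:det}

In this section we prove Theorem \ref{th:main}(i). Let $K=\knn$. If $K=1$, then $P_{i_\circ}$ is a known multiple of $A^{-1}$ and one call gives $u$. We therefore assume $K>1$. The Chebyshev polynomials $\mathcal T_j$ satisfy
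\begin{equation}\label{eq:cheb}
 \mathcal T_j\Big(\frac{K+1}{K-1}\Big)=\frac{\rho(K)^{-j}+\rho(K)^j}2 .
\end{equation}
The upper bound is thus the classical estimate for $T$ conjugate gradient iterations with a condition number at most $K$.

For the lower bound, we build the problem while the algorithm runs, following the resisting oracle method of \cite{NemirovskyYudin}. The matrices form a chain whose $t$-th link vanishes at the parameter value used in the $t$-th call, much as the poles of a rational Krylov method are encoded in a Hessenberg pencil \cite{Berljafa}. The links are chosen so that they all coincide at $\xi$.

\subsection{A chain adapted to the calls}

For $1\le i\le m$ we have $\max_k\theta_{i,k}\ge K\min_k\theta_{i,k}$. Hence there exist $p^i,q^i\in\Delta_d$ with
\begin{equation}\label{eq:balance}
 \langle q^i,\theta_i\rangle=K\langle p^i,\theta_i\rangle .
\end{equation}
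Set $p^0=p^1$ and $q^0=q^1$. Consider indices $i_1,\hdots,i_T\in\{0,\hdots,m\}$, orthonormal vectors $v_0,\hdots,v_T,w$ in $\Rbb^n$, and a real number $\tau$. Let $V_t=\spn(v_0,\hdots,v_t)$, let $\Pi$ be the orthogonal projector onto $V_T^\perp$, and write $y_t=v_t^\top y$ for $y\in\Rbb^n$. We define $B_k$ by
\begin{equation}\label{eq:chain}
 y^\top B_ky=\sum_{t=1}^T\Big(Kp_k^{i_t}(y_{t-1}-y_t)^2+q_k^{i_t}(y_{t-1}+y_t)^2\Big)+\Phi_k(\xi)\,\|\Pi y-\tau y_Tw\|^2 .
\end{equation}
These matrices are positive semidefinite and their sum is positive definite. On the invariant subspace $Z=\{v_0,\hdots,v_T,w\}^\perp$, every $A_k=B_k/\Phi_k(\xi)$ acts as the identity.

\begin{lemma}\label{lem:causal}
Let $1\le t\le T$ and $f\in V_{t-1}\oplus Z$. The answer to the call $(i_t,f)$ depends only on $f$, on $v_0,\hdots,v_t$ and on $i_1,\hdots,i_t$.
\end{lemma}

\beginproof
The two components of $f$ are determined by $f$ and $V_{t-1}$. On $Z$, all the operators involved are known multiples of the identity. The restriction of $B_k$ to $V_{t-1}$ involves only the first $t$ terms of the sum in \eqref{eq:chain}. It therefore suffices to check that $V_{t-1}$ is invariant under $P_{i_t}$. This is trivial if $i_t=0$. Otherwise, by \eqref{eq:balance}, the coefficient of $y_{t-1}y_t$ in $y^\top B(\theta_{i_t})y$ is zero, so that $V_{t-1}$ is invariant under $B(\theta_{i_t})$ and under its inverse.
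\endproof

Consider a deterministic algorithm, and take $n\ge L+2T+3$, which is possible since $L=o(n)$. We answer the offline calls as if $A_k=I$ for all $k$. We then give $b=v_0$, a unit vector orthogonal to all the vectors submitted offline. When the $t$-th online call $(i_t,f_t)$ is made, we choose a unit vector $v_t$ orthogonal to $v_0,\hdots,v_{t-1}$ and to all the vectors submitted so far, including $f_t$, and we give the answer prescribed by Lemma \ref{lem:causal}. When $\tilde u$ is returned, we choose a unit vector $w$ orthogonal to $V_T$, to all the submitted vectors and to $\tilde u$.

The offline vectors then lie in $Z$, and $f_t\in V_{t-1}\oplus Z$ for each $t$. All our answers are therefore correct for the matrices \eqref{eq:chain}, for every $\tau$. The algorithm returns the same $\tilde u$ on each of these problems.

\subsection{Estimation of the error}

Let $M$ be the matrix of the quadratic form $\sum_{t=1}^T\big(K(y_{t-1}-y_t)^2+(y_{t-1}+y_t)^2\big)$ on $\Rbb^{T+1}$, and write $\|y\|_M^2$ for its value at $(y_0,\hdots,y_T)$. With $c=\sum_k\Phi_k(\xi)$, summing \eqref{eq:chain} over $k$ gives
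\begin{equation*}
 \|y\|_A^2=\|y\|_M^2+c\,\|\Pi y-\tau y_Tw\|^2 .
\end{equation*}
The solution $u$ minimizes $\|y\|_A^2-2y_0$. Thus $\Pi u=\tau u_Tw$, the vector $(u_0,\hdots,u_T)$ is the first column of $M^{-1}$, and $\|u\|_A^2=u_0$ does not depend on $\tau$. Since $w$ is orthogonal to $\Pi\tilde u$,
\begin{equation*}
 \|\tilde u-u\|_A^2\ge\|\tilde u-u\|_M^2+c\,\tau^2\tilde u_T^2 .
\end{equation*}
If $\tilde u_T\ne0$, the relative error is unbounded as $\tau\to\infty$. If $\tilde u_T=0$, the Cauchy--Schwarz inequality gives $u_T^2\le(M^{-1})_{TT}\|\tilde u-u\|_M^2$. The form is invariant under reversal of the indices, so $(M^{-1})_{TT}=(M^{-1})_{00}=u_0$. The relative error is then at least $|u_T|/u_0$.

With $a=(K+1)/(K-1)$, the last $T$ equations satisfied by the first column of $M^{-1}$ read
\begin{equation*}
 u_{T-1}=au_T,\qquad u_{t-1}=2au_t-u_{t+1}\quad(1\le t<T).
\end{equation*}
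This is the Chebyshev recurrence, so $u_0=\mathcal T_T(a)u_T$. In view of \eqref{eq:cheb}, Theorem \ref{th:main}(i) is proved.

\section{Random sampling of the interpolation}\label{sec:upper}

The interpolation $P$ of Proposition \ref{prop:interp} is the expectation of $s_i^{-1}P_i$ when $i$ is drawn from $\pi$. The obvious way to save solves is to replace $P$ by a new sample at each step of a gradient method. But \eqref{eq:moments} gives no control on the variance. In Remark \ref{rem:gap} with $B_k=e_ke_k^\top$, for instance, $\Ebb(P_iAP_i)\succeq mA^{-1}$ although $\kp\le4$.

We proceed differently. We keep each sample for a whole cycle of iterations, and we use an iteration for which the quality of the preconditioner enters only through $\eta_k+1/\eta_k$, linearly and at the start of the cycle.

\subsection{A cycle with one stored inverse}

The state is a family $x=(x_1,\hdots,x_d)$ of approximations of $u$, one for each term. Its error is measured by
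\begin{equation*}
 \Ec(x)=\sum_{k=1}^d|x_k-u|_k^2 .
\end{equation*}
For a positive vector $\eta$, a step maps $x$ to $x^+$ by
\begin{equation}\label{eq:step}
 z=B(\eta)^{-1}\Big(b+\sum_k(\eta_k-1)B_kx_k\Big),\qquad
 x_k^+=\frac{2\eta_kz+(1-\eta_k)x_k}{1+\eta_k}.
\end{equation}
If $\eta=s\theta_i$, then $B(\eta)^{-1}=s^{-1}P_i$. The step then costs one call, because the vectors $B_kx_k$ can be updated by linearity. A \emph{cycle} of length $N$ starts from $x^0$, performs $N$ steps with the same $\eta$ to obtain $(z^t,x^t)$ for $1\le t\le N$, and returns
\begin{equation*}
 \bar x=\frac1N\sum_{t=1}^Nx^t\qquad\text{and}\qquad\bar z=\frac1N\sum_{t=1}^Nz^t .
\end{equation*}

The step \eqref{eq:step} is the Peaceman--Rachford splitting \cite{LionsMercier}, in the form used for composite materials by Eyre and Milton \cite{EyreMilton}, with $B(\eta)$ as the reference medium. Averaging its iterates is also a known device \cite{DavisYin}. What we need is the exact dependence of the resulting estimate on $\eta$.

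\begin{lemma}\label{lem:cycle}
Let $S(x)=\sum_k(\eta_k+\eta_k^{-1}-2)\,|x_k-u|_k^2$. A cycle of length $N$ satisfies
\begin{equation}\label{eq:cycle}
 \Ec(\bar x)\le\frac{S(x^0)}{4N}.
\end{equation}
If moreover $K^{-1/2}\le\eta_k\le K^{1/2}$ for all $k$, then
\begin{equation}\label{eq:final}
 \|\bar z-u\|_A\le\Big(\frac{K^{1/4}}{2\sqrt N}+\frac{K^{1/2}}N\Big)\,\Ec(x^0)^{1/2}.
\end{equation}
\end{lemma}

\beginproof
Consider one step, and let $r_k=x_k-u$, $r_k^+=x_k^+-u$ and $w=z-u$. Since $b=\sum_kB_ku$, equation \eqref{eq:step} gives
\begin{equation*}
 \sum_k\eta_kB_kw=\sum_k(\eta_k-1)B_kr_k,\qquad(1+\eta_k)r_k^+=2\eta_kw-(\eta_k-1)r_k .
\end{equation*}
By the second relation,
\begin{equation*}
 \sum_k\frac{(1+\eta_k)^2}{\eta_k}|r_k^+|_k^2
 =4w^\top\sum_k\big(\eta_kB_kw-(\eta_k-1)B_kr_k\big)+\sum_k\frac{(\eta_k-1)^2}{\eta_k}|r_k|_k^2 ,
\end{equation*}
and the first term on the right vanishes by the first relation. This is the identity
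\begin{equation}\label{eq:energy}
 S(x^+)+4\Ec(x^+)=S(x).
\end{equation}
Since $S\ge0$, summing over the cycle gives $4\sum_{t=1}^N\Ec(x^t)\le S(x^0)$. The convexity of $\Ec$ then yields \eqref{eq:cycle}.

The update in \eqref{eq:step} can be written $2\eta_kz^t=2\eta_kx_k^t+(1-\eta_k)(x_k^t-x_k^{t-1})$. Hence, for every $k$,
\begin{equation*}
 \bar z-u=(\bar x_k-u)+\frac{1-\eta_k}{2N\eta_k}\big((x_k^N-u)-(x_k^0-u)\big).
\end{equation*}
We measure the $k$-th of these equations with $|\cdot|_k$. By the triangle inequality and $\eta_k^{-1}\le K^{1/2}$,
\begin{equation*}
 \|\bar z-u\|_A\le\Ec(\bar x)^{1/2}+\frac{K^{1/4}}{2N}\big(S(x^N)^{1/2}+S(x^0)^{1/2}\big).
\end{equation*}
We obtain \eqref{eq:final} from \eqref{eq:cycle} and $S(x^N)\le S(x^0)\le K^{1/2}\Ec(x^0)$.
\endproof

\subsection{The algorithm and its convergence}

Algorithm \ref{alg:main} draws a new stored inverse for each cycle. A last cycle with the nearest neighbor converts the family $x$ into a single vector.

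\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE $b$, the ratios $\theta_{i,k}$, and a number of cycles $J$
\ENSURE Approximation $\tilde u$ of $u$
\STATE Compute $R=\sqrt{\kp}$, $\pi$ and $s$ as in Remark \ref{rem:socp}
\STATE Set $N=\lceil2R\rceil$ and $x=(0,\hdots,0)$
\FOR{$j=1$ to $J$}
\STATE Draw $i$ from $\pi$, independently of the previous draws
\STATE Run a cycle of length $N$ from $x$ with $\eta=s_i\theta_i$, and replace $x$ by $\bar x$
\ENDFOR
\STATE Run a cycle of length $N$ from $x$ with $\eta=(\max_k\theta_{i_\circ,k}\min_k\theta_{i_\circ,k})^{-1/2}\,\theta_{i_\circ}$
\STATE Return $\tilde u=\bar z$
\end{algorithmic}
\caption{Sampled interpolation of the inverses.}
\label{alg:main}
\end{algorithm}

\noindent{\bf Proof of Theorem \ref{th:main}(ii):}~
The index drawn for a cycle is independent of the state $x$ at the start of that cycle. By \eqref{eq:moments}, $\Ebb(\eta_k+\eta_k^{-1}-2)\le2(R-1)$ for every $k$. Therefore \eqref{eq:cycle} gives
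\begin{equation*}
 \Ebb\big(\Ec(\bar x)\mid x\big)\le\frac{R-1}{2N}\,\Ec(x)\le\frac14\Big(1-\frac1R\Big)\Ec(x).
\end{equation*}
Initially $\Ec(x)=\|u\|_A^2$, so after $J$ cycles we have $\Ebb\,\Ec(x)\le4^{-J}(1-1/R)^J\|u\|_A^2$. In the last cycle, \eqref{eq:final} applies with $K=\knn$. Since $K^{1/2}=\mu R\le\mu N/2$ and $\mu\ge1$, the factor in \eqref{eq:final} is at most $\frac12\sqrt{\mu/2}+\mu/2\le\mu$.
\endproof

\subsection{Implementation and nonsymmetric operators}

There is no need to store $d$ vectors of size $n$. If $A_k=G_k^\top G_k$, the step \eqref{eq:step} involves $x_k$ only through $G_kx_k$. Let $G$ be the matrix obtained by stacking the $G_k$. A step then costs one solve, one product with $G$, one product with $G^\top$, and diagonal scalings. For a diffusion equation, $G$ is a weighted discrete gradient and the state is one vector field. The quantity $\Ec$ is the squared energy error of this field, for which the factor $\mu$ does not appear.

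In this form, the method extends to tensor-valued and nonsymmetric coefficients, such as those of coercive advection-diffusion-reaction equations. Suppose that $A(\xi)=G^\top W(\xi)G$, where $G$ is injective and $W(\xi)$ has a positive definite symmetric part for all $\xi$. Given $\pi\in\Delta_m$ and $s_i>0$, let $W=W(\xi)$ and $W_i=s_iW(\xi_i)$, with symmetric parts $H$ and $H_i$. The state is an approximation $y$ of $Gu$, and the step with index $i$ is
\begin{equation}\label{eq:stepgen}
 z=s_i^{-1}P_i\big(b+G^\top(W_i-W)y\big),\qquad y^+=(W+W_i^\top)^{-1}\big(2H_iGz-(W_i-W)y\big).
\end{equation}
In a finite element method, $W+W_i^\top$ is block diagonal with small blocks.

\begin{proposition}\label{prop:nonsym}
Assume that $\sum_i\pi_i(W_i-W)^\top H_i^{-1}(W_i-W)\preceq\chi H$. Draw $i$ from $\pi$, and let $\bar y$ be the mean of the $N$ states produced by \eqref{eq:stepgen} from a given $y^0$. Then
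\begin{equation*}
 \Ebb\|\bar y-Gu\|_H^2\le\frac{\chi}{4N}\,\|y^0-Gu\|_H^2 .
\end{equation*}
\end{proposition}

\beginproof
Let $r=y-Gu$, $r^+=y^+-Gu$, $w=G(z-u)$ and $D=W_i-W$. Then $G^\top W_iw=G^\top Dr$, which implies $w^\top H_iw=w^\top Dr$. Since $W+W_i^\top=2H_i-D$, we also have $(2H_i-D)r^+=2H_iw-Dr$. Taking the squared $H_i^{-1}$-norm of both sides gives
\begin{equation*}
 \|Dr^+\|_{H_i^{-1}}^2+4\|r^+\|_H^2=\|Dr\|_{H_i^{-1}}^2 .
\end{equation*}
This replaces \eqref{eq:energy}. We sum over the cycle, use convexity and take the expectation.
\endproof

Cycles of length $N\ge\chi$ therefore halve the root mean square error of $y$. Since $z-u$ is one of $m$ fixed linear functions of $y-Gu$, the vector $z$ converges at the same rate. We make no optimality claim in this more general setting.

\section{Lower bound for randomized algorithms}\label{sec:lower}

We now prove Theorem \ref{th:main}(iii), assuming $\kp>1$ since there is nothing to prove otherwise. The problem can no longer be adapted to the calls. We first construct one problem which is hard for all sequences of calls that stay in the span of the vectors already known. We then show that leaving this span does not help.

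\subsection{A problem which is hard for all stored inverses}

Let $p,q\in\Delta_d$, a number $K>1$ and a positive vector $\theta_0$ be such that
\begin{equation}\label{eq:Ki}
 K_i:=\langle p,\theta_i\rangle\langle q,\theta_i^{-1}\rangle\ge K,\qquad0\le i\le m .
\end{equation}
For the proof of the theorem, we take a maximizer $(p,q)$ in \eqref{eq:kappas}, $K=\kp$ and $\theta_0=\theta_1$.

For a given problem, a vector is \emph{reachable with $T$ calls} if it belongs to $\mathcal K_T$ for some sequence of spaces of the form
\begin{equation}\label{eq:reach}
 \mathcal K_0=\spn(b),\qquad\mathcal K_t=\mathcal K_{t-1}+\spn(P_{i_t}y_t,\,B_1P_{i_t}y_t,\hdots,B_dP_{i_t}y_t),
\end{equation}
with $y_t\in\mathcal K_{t-1}$ and $0\le i_t\le m$.

\begin{proposition}\label{prop:base}
There is a problem $(\hat B_1,\hdots,\hat B_d,\hat b)$ of dimension $n_0=d(T+2)$, with matrix $\hat A$ and solution $\hat u$, such that $\|\hat u\|_{\hat A}=1$ and $\|y-\hat u\|_{\hat A}\ge\rho(K)^{T+1}$ for every $y$ reachable with $T$ calls. It depends only on $p$, $q$, $K$, $\theta_0$ and $T$.
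\end{proposition}

The construction turns a solve with $P_i$ into the addition of one pole, at $-1/K_i$, to a rational function of one variable. We start with the corresponding approximation result.

\begin{lemma}\label{lem:rational}
For each $N\ge1$ there exist positive numbers $\sigma_0,\hdots,\sigma_N$ and positive weights $w_0,\hdots,w_N$ with sum one which have the following property. If $K_1',\hdots,K_N'\ge K$, if $g$ is a polynomial of degree at most $N$, and if $r(\sigma)=g(\sigma)/\prod_{t=1}^N(1+K_t'\sigma)$ satisfies $r(-1)=1$, then
\begin{equation*}
 \sum_{j=0}^Nw_j\,r(\sigma_j)^2\ge\rho(K)^{2N}.
\end{equation*}
\end{lemma}

\beginproof
For distinct nodes $\zeta_0,\hdots,\zeta_N$ in $[1/K,1]$, let $c_j>0$ be the absolute value at $0$ of the $j$-th Lagrange polynomial, and let $\Lambda=\sum_jc_j$. For the Chebyshev extremal points of the interval, alternation of signs gives $\Lambda=\mathcal T_N(\frac{K+1}{K-1})$, which is strictly less than $\rho(K)^{-N}$ by \eqref{eq:cheb}. By continuity, we can fix nodes in the open interval with $\Lambda\le\rho(K)^{-N}$.

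The map $\zeta=(1+\sigma)/(1+K\sigma)$ sends $(0,\infty)$ bijectively onto $(1/K,1)$, and $-1$ to $0$. Let $\sigma_j$ be the preimage of $\zeta_j$, let $w_j=c_j/\Lambda$, and let $l_j$ be the Lagrange polynomials for the nodes $\sigma_j$. Both $1/(1+K\sigma)$ and $\sigma/(1+K\sigma)$ are affine functions of $\zeta$. Hence $l_j(\sigma)(1+K\sigma_j)^N/(1+K\sigma)^N$ is a polynomial of degree at most $N$ in $\zeta$, and its values at the nodes show that it is the $j$-th Lagrange polynomial in that variable. Therefore
\begin{equation*}
 c_j=|l_j(-1)|\Big(\frac{1+K\sigma_j}{K-1}\Big)^N .
\end{equation*}
We now use $g(-1)=\sum_jl_j(-1)g(\sigma_j)$. Since $(1+K'\sigma_j)/(K'-1)$ decreases with $K'>1$,
\begin{equation*}
 1=|r(-1)|\le\sum_j|l_j(-1)|\,|r(\sigma_j)|\prod_{t=1}^N\frac{1+K_t'\sigma_j}{K_t'-1}\le\Lambda\sum_jw_j|r(\sigma_j)| .
\end{equation*}
The Cauchy--Schwarz inequality concludes the proof.
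\endproof

\noindent{\bf Proof of Proposition \ref{prop:base}:}~
Apply Lemma \ref{lem:rational} with $N=T+1$. Let $v\in\Rbb^d$ be the unit vector with entries $\sqrt{q_k}$, and let $\beta_j=(w_j(1+\sigma_j))^{1/2}$. We first consider the block diagonal problem
\begin{equation*}
 \check B_k=\bigoplus_{j=0}^N\big(e_ke_k^\top+p_k\sigma_jvv^\top\big),\qquad\check b=(\beta_jv)_{0\le j\le N}.
\end{equation*}
The blocks of $\check A=\sum_k\check B_k$ are $I+\sigma_jvv^\top$. The solution has blocks $\check u_j=\beta_jv/(1+\sigma_j)$, and $\|\check u\|_{\check A}^2=\sum_jw_j=1$. With $C=\check B(\theta_0)$, we define
\begin{equation*}
 \hat B_k=C^{-1/2}\check B_kC^{-1/2},\qquad\hat b=C^{-1/2}\check b .
\end{equation*}
Then $\hat u=C^{1/2}\check u$ and $\|\hat u\|_{\hat A}=1$. Also $\hat B(\theta_0)=I$, so that $\hat P_i=\hat B(\theta_i)^{-1}$ holds for $i=0$ as well.

Fix a sequence \eqref{eq:reach} for this problem and set $i_N=0$. For $0\le t\le N$, let $\omega_t(\sigma)=\prod_{t'=1}^t(1+K_{i_{t'}}\sigma)$. Let $\mathcal R_t$ be the space of vectors with blocks $\beta_jg(\sigma_j)/\omega_t(\sigma_j)$, where $g$ is an $\Rbb^d$-valued polynomial of degree at most $t$. These spaces are nested, and $\check b\in\mathcal R_0$.

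Let $f\in\mathcal R_{t-1}$ and $z=\check B(\theta_{i_t})^{-1}f$. With $D=\operatorname{diag}(\theta_{i_t})$ and $\alpha=\langle p,\theta_{i_t}\rangle$, the blocks of $z$ solve $(D+\alpha\sigma_jvv^\top)z_j=f_j$. Since $\alpha v^\top D^{-1}v=K_{i_t}$, we get
\begin{equation*}
 v^\top z_j=\frac{v^\top D^{-1}f_j}{1+K_{i_t}\sigma_j},\qquad z_j=D^{-1}f_j-\alpha\sigma_j(v^\top z_j)D^{-1}v .
\end{equation*}
The first formula shows that
\begin{equation}\label{eq:degree}
 v^\top z_j=\beta_j\frac{\phi(\sigma_j)}{\omega_t(\sigma_j)}\quad\text{for a polynomial $\phi$ of degree at most $t-1$.}
\end{equation}
The second then shows that $z\in\mathcal R_t$. The blocks of $\check B_kz$ are $(e_k^\top z_j)e_k+p_k\sigma_j(v^\top z_j)v$, so \eqref{eq:degree} also gives $\check B_kz\in\mathcal R_t$.

We deduce by induction that $C^{1/2}\mathcal K_t\subset\mathcal R_t$ for $t\le T$. Indeed, taking $f=C^{1/2}y_t$ above, we have
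\begin{equation*}
 C^{1/2}\hat P_{i_t}y_t=Cz=\sum_k\theta_{0,k}\check B_kz,\qquad C^{1/2}\hat B_k\hat P_{i_t}y_t=\check B_kz .
\end{equation*}

Finally, let $y\in\mathcal K_T$ and $z=C^{-1/2}y=\check B(\theta_0)^{-1}C^{1/2}y$. Then \eqref{eq:degree} holds with $t=N$. Using $I+\sigma_jvv^\top\succeq(1+\sigma_j)vv^\top$, we obtain
\begin{equation*}
 \|y-\hat u\|_{\hat A}^2=\|z-\check u\|_{\check A}^2\ge\sum_j(1+\sigma_j)\big(v^\top z_j-v^\top\check u_j\big)^2=\sum_jw_j\,r(\sigma_j)^2,
\end{equation*}
where $r(\sigma)=1-(1+\sigma)\phi(\sigma)/\omega_N(\sigma)$. By \eqref{eq:Ki}, Lemma \ref{lem:rational} applies to $r$.
\endproof

\subsection{Reduction of general algorithms to reachable vectors}\label{sec:lift}

We take many copies of the above problem and rotate them at random. Rotational invariance was used in \cite{Chewi,Derezinski} to reduce general algorithms to block Krylov methods for a single matrix. The variant below applies to several matrices which do not commute.

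Let $n=n_0n_1$, and identify $\Rbb^n$ with the space of $n_0\times n_1$ matrices with the Frobenius inner product. Set $\tilde B_kX=\hat B_kX$ and $\tilde b=\hat be_1^\top$. For a Haar distributed orthogonal map $Q$ of $\Rbb^n$, consider the random problem
\begin{equation*}
 B_k=Q\tilde B_kQ^\top,\qquad b=Q\tilde b .
\end{equation*}
Its solution is $u=Q(\hat ue_1^\top)$, and $\|u\|_A=1$.

Fix an algorithm with $T$ calls, and fix its random seed. Answering a call $(i,f)$ requires one evaluation of $Q^\top$, at $f$, followed by $d+1$ evaluations of $Q$. Producing $b$ requires one evaluation of $Q$. At the end, we also evaluate $Q^\top\tilde u$.

We generate $Q$ along with these evaluations. At any time it is defined on a subspace $\mathcal W$, initially $\{0\}$, and it is extended as follows.
\begin{itemize}
\item To evaluate $QX$ with $X\notin\mathcal W$, we map the normalized component of $X$ orthogonal to $\mathcal W$ to a uniformly distributed unit vector of $(Q\mathcal W)^\perp$. This adds $X$ to $\mathcal W$.
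\item To evaluate $Q^\top f$ with $f\notin Q\mathcal W$, we take a new standard Gaussian matrix $Z$. We map its normalized component orthogonal to $\mathcal W$ to the normalized component of $f$ orthogonal to $Q\mathcal W$. This adds $Z$ to $\mathcal W$.
\end{itemize}
Each argument $X$ or $f$ is determined by the previous evaluations. By invariance of the Haar measure, $Q$ conditioned on these evaluations is uniform among the orthogonal extensions of its restriction to $\mathcal W$, and the two rules sample the corresponding conditional laws of $QX$ and $Q^\top f$. Completing $Q$ uniformly at the end therefore gives the correct joint law of $Q$ and $\tilde u$.

At most $L+T+1$ Gaussian matrices are used, and we draw that many in advance. Let $F\subset\Rbb^{n_1}$ be the span of all their rows, and let $h$ be the orthogonal projection of $e_1$ onto $F^\perp$. We take $n_1>n_0(L+T+1)$, which holds for large $n_1$ since $L=o(n)$. Then $F$ is a uniformly distributed subspace of dimension $n_0(L+T+1)$. Hence $h\ne0$ almost surely, and
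\begin{equation}\label{eq:h}
 \Ebb\|h\|^2=1-\frac{n_0^2(L+T+1)}{n}.
\end{equation}

Define the linear map $\psi(X)=Xh/\|h\|^2$, with values in $\Rbb^{n_0}$. It vanishes on all the Gaussian matrices, and $\psi(ye_1^\top)=y$ for every $y\in\Rbb^{n_0}$. It also commutes with left multiplication by any matrix, in particular by $\hat B_k$ and $\hat P_i$. Consequently, an evaluation of $Q^\top$ does not change $\psi(\mathcal W)$. A call $(i,f)$ adds to $\psi(\mathcal W)$ the vectors $\hat P_iy$ and $\hat B_k\hat P_iy$, where $y=\psi(Q^\top f)$ already belongs to $\psi(\mathcal W)$.

It follows that $\psi(\mathcal W)=\{0\}$ throughout the offline stage. This space becomes $\spn(\hat b)$ when $b$ is produced, and then grows as in \eqref{eq:reach}. Thus $y=\psi(Q^\top\tilde u)$ is reachable with $T$ calls. With $X=Q^\top(\tilde u-u)$, Proposition \ref{prop:base} gives
\begin{equation*}
 \|\tilde u-u\|_A=\|\hat A^{1/2}X\|_F\ge\frac{\|\hat A^{1/2}Xh\|}{\|h\|}=\|h\|\,\|y-\hat u\|_{\hat A}\ge\|h\|\,\rho(K)^{T+1}.
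\end{equation*}
We square this inequality and average over $Q$ and over the seed. For some value of $Q$, the mean square error of the algorithm is at least $\rho(K)^{2(T+1)}\Ebb\|h\|^2$. By \eqref{eq:h}, $\Ebb\|h\|^2\to1$ as $n_1\to\infty$. This proves Theorem \ref{th:main}(iii).

\section{Number and location of the interpolation points}\label{sec:points}

Theorem \ref{th:main} reduces the worst-case selection of the points to a covering problem for $\knn(\xi)$ or $\kp(\xi)$. We treat two cases. In both, $\Xi=[1,\Gamma]^d$ with $\Gamma>1$ and $d\ge2$, and $\Phi_k(\xi)$ is the $k$-th component of $\xi$.

\subsection{Independent parameters with large variability}

\begin{proposition}\label{prop:box}
Let $\ell\ge1$ be an integer and $\gamma=\Gamma^{1/\ell}$.
\begin{itemize}
\item[(a)] There are $\ell^d$ points for which $\knn(\xi)\le\gamma$ for all $\xi\in\Xi$.
\item[(b)] For any $m<((\ell+1)^d-\ell^d)/d$ points, there is $\xi\in\Xi$ with $\knn(\xi)\ge\gamma$.
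\item[(c)] For each $\delta\in(0,1)$ there exist $c_\delta>0$ and $d_\delta$, depending only on $\delta$, such that for $d\ge d_\delta$ and any $m\le(\ell+1)^{(1-\delta)d}$ points, there is $\xi\in\Xi$ with $\kp(\xi)\ge c_\delta\gamma$.
\end{itemize}
\end{proposition}

\beginproof
We take logarithms in base $\gamma$, so that $\Xi$ becomes $[0,\ell]^d$. For (a), use the centers of the $\ell^d$ unit cubes.

For the lower bounds, we let $\xi$ have logarithmic coordinates $j\in\{0,\hdots,\ell\}^d$. If $\xi_i$ has logarithmic coordinates $y$, then $\theta_{i,k}=\gamma^{y_k-j_k}$. We use two observations. First, if the numbers $y_k-j_k$, for $k$ in some set, differ pairwise by less than one, then $j_k=\lfloor y_k-a\rfloor$ on this set, where $a$ is their minimum. Second, the vectors $(\lfloor y_k-a\rfloor)_k$, $a\in\Rbb$, fall into at most $d$ classes modulo integer multiples of $(1,\hdots,1)$. Indeed, the class is a $1$-periodic function of $a$ with at most $d$ jumps per period.

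(b) The $(\ell+1)^d-\ell^d$ grid points with $\min_kj_k=0$ belong to distinct classes. For each $i$, at most $d$ of them satisfy $\max_k\theta_{i,k}<\gamma\min_k\theta_{i,k}$. Some grid point therefore satisfies this inequality for no $i$.

(c) Choose $\beta\in(0,1/4)$ with $H_2(2\beta)+2\beta\le\delta/2$, where $H_2$ is the binary entropy. Let $r=\lceil\beta d\rceil$, and let $p$ and $q$ be uniform. If the $r$-th largest entry of $y-j$ exceeds the $r$-th smallest by at least one, then
\begin{equation}\label{eq:far}
 \langle p,\theta_i\rangle\langle q,\theta_i^{-1}\rangle\ge(r/d)^2\gamma\ge\beta^2\gamma .
\end{equation}
Otherwise, the first observation applies after removing $2r-2\le2\beta d$ coordinates. Such a $j$ is determined by the removed positions, its values there, one of at most $d$ classes, and one of at most $\ell+1$ shifts. For each $i$, the number of such grid points is thus at most
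\begin{equation*}
 \binom d{2r-2}(\ell+1)^{2r-2}\,d\,(\ell+1)\le d\,(\ell+1)^{1+\delta d/2}.
\end{equation*}
The proportion of grid points at which \eqref{eq:far} fails for some $i$ is then at most $d(\ell+1)^{1-\delta d/2}$. For large $d$ this is at most $d\,2^{1-\delta d/2}<1$, and we can take $c_\delta=\beta^2$.
\endproof

In high dimension, the optimal trade-off between storage and work is therefore a staircase. For every $m$ with $\ell^d\le m<((\ell+1)^d-\ell^d)/d$, the best error that a deterministic algorithm can guarantee on $\Xi$, with the best choice of points, is exactly the Chebyshev bound for the condition number $\Gamma^{1/\ell}$. In particular, storing any number of factorizations below $(2^d-1)/d$ is no better in the worst case than storing one.

Randomized algorithms meet the same steps. If $\ell^d\le m\le(\ell+1)^{(1-\delta)d}$, $d\ge d_\delta$, $c_\delta\gamma\ge2$ and $\varepsilon\le1/2$, the optimal number of calls is of order
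\begin{equation*}
 \Gamma^{1/(2\ell)}\ln(1/\varepsilon),
\end{equation*}
with constants depending only on $\delta$.

\begin{remark}
A greedy selection of the points does not avoid these bounds. Suppose that the points are chosen after $o(n)$ offline calls with inverses at arbitrary parameter values, and that $\xi$ is revealed together with $b$. In Section \ref{sec:det}, the offline answers are those of $A_k=I$, so $\xi$ can be chosen afterwards by (b). In Section \ref{sec:lower}, take $p$ and $q$ uniform, $K=c_\delta\gamma>1$ and a fixed $\theta_0$ with $K_0\ge K$. The matrices $A_k$ given by Proposition \ref{prop:base} then depend on $\xi$ but not on the points. Apply Section \ref{sec:lift} to their direct sum over all grid points, with $\hat b$ in the summand of a uniformly random grid point $\xi$. By the count above, \eqref{eq:Ki} holds with probability at least $1-d\,2^{1-\delta d/2}$, and on this event the error is again at least $\|h\|\rho(K)^{T+1}$.
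\end{remark}

\subsection{Localized perturbations of a nominal operator}

For other sets of queries, randomization changes the storage requirement considerably. For $1\le r<d$, let $\Xi_r$ be the set of vectors in $\{1,\Gamma\}^d$ with exactly $r$ entries equal to $\Gamma$. It describes a medium with $r$ inclusions placed among $d$ possible sites.

\begin{proposition}\label{prop:defects}
\begin{itemize}
\item[(a)] For any $m<\binom dr$ points in $\Xi$, there is $\xi\in\Xi_r$ with $\knn(\xi)\ge\Gamma$, and hence $T^{\rm det}(\varepsilon)\ge\frac12(\sqrt\Gamma-1)\ln(1/\varepsilon)$.
\item[(b)] There are $m=\lceil8(r+2)\Gamma^{r+1}\ln d\rceil$ points in $\Xi$ such that, for all $\xi\in\Xi_r$, we have $\kp(\xi)\le5$ and $T^{\rm ran}(\varepsilon)\le5\lceil\log_2(2\sqrt\Gamma/\varepsilon)\rceil$.
\end{itemize}
\end{proposition}

\beginproof
(a) We use the previous proof with $\ell=1$. For a given stored point, the vectors $(\lfloor y_k-a\rfloor)_k$ are totally ordered componentwise, so at most one of them has sum $r$. Each stored point thus satisfies $\max_k\theta_{i,k}<\Gamma\min_k\theta_{i,k}$ for at most one $\xi\in\Xi_r$.

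(b) Draw all the components of the $m$ points independently, equal to $\Gamma$ with probability $1/\Gamma$ and to $1$ otherwise. For a set $I$ of positions, let $m_I$ be the number of points which equal $\Gamma$ on $I$. By the Chernoff bounds,
\begin{align*}
 \mathbb P\big(m_I\le\tfrac12m\Gamma^{-r}\big)&\le e^{-m\Gamma^{-r}/8}\le d^{-r-2}&&\text{if }\#I=r,\\
 \mathbb P\big(m_I\ge2m\Gamma^{-r-1}\big)&\le e^{-m\Gamma^{-r-1}/3}\le d^{-r-2}&&\text{if }\#I=r+1 .
\end{align*}
There are at most $d^r+d^{r+1}<d^{r+2}$ such sets, so we can fix points for which none of these events occurs.

Let $\xi\in\Xi_r$ equal $\Gamma$ on $I$. Take $s_i=1$, and let $\pi$ be uniform on the $m_I$ points which equal $\Gamma$ on $I$. For these points, $\theta_{i,k}\in\{1,\Gamma\}$. The value $\Gamma$ does not occur if $k\in I$, and it has probability $m_{I\cup\{k\}}/m_I\le4/\Gamma$ if $k\notin I$. The converse in Proposition \ref{prop:interp}(a), with $R_1=5$ and $R_2=1$, gives $\kp\le5$. Since also $\mu^2\le\knn\le\Gamma$, Theorem \ref{th:main}(ii) gives the number of calls.
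\endproof

For fixed $r$ and $\Gamma$, a deterministic method thus needs of the order of $d^r$ factorizations before it can improve on the nominal preconditioner $A(1,\hdots,1)^{-1}$. With $O(\log d)$ factorizations, Algorithm \ref{alg:main} converges at a rate independent of $\Gamma$.

\section{Conclusion}

For positive combinations of semidefinite matrices, we have identified the best worst-case use of a set of stored inverses. Among deterministic methods, the nearest neighbor preconditioner is exactly optimal. Among randomized methods, the optimal rate is, up to an absolute constant, that of the best nonnegative interpolation, and it is attained by sampling one term of the interpolation per cycle. The sampling law comes from a convex program which involves only the coefficients $\Phi_k$.

The lower bounds count the total number of calls, in exact arithmetic, for a right-hand side which is not known offline. They leave room for methods which exploit the entries of the matrices, a particular spectrum, parallel solves, or a reduced basis built for known right-hand sides. We do not know the sharp constant in the randomized rate, nor whether the term of order $\sqrt{\kp}\log\mu$ in the upper bound is needed at low accuracy. A lower bound matching Proposition \ref{prop:nonsym} for nonsymmetric operators also remains open.

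\end{document}
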